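# AdaFDR under Dependence: Sharp Control of the False Discovery Proportion and Its Minimax Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Covariate-adaptive multiple testing methods gain power by learning a p-value threshold from side information. For one such method, `AdaFDR`, Zhang, Xia and Zou proved that the false discovery proportion (FDP) is at most $(1+\varepsilon)\alpha$ with probability $1-\delta$. Their theorem needs independent null p-values and a number of discoveries $D$ proportional to the number of hypotheses $N$. We remove both requirements. We prove the guarantee with $\varepsilon$ of order
$$\sqrt{\kappa\,[\log(1/\delta)+v\log(eN/\alpha D)]/(\alpha D)},$$
whenever this quantity is at most one. Here $v$ is the dimension of the threshold class and $\kappa$ measures dependence. For Gaussian statistics, $\kappa$ is the largest eigenvalue of the null correlation matrix. The leading constant in the dependence on $\delta$ is 2, and it cannot be lowered. We also give a version with $\varepsilon=0$ and a finite-sample power guarantee. No procedure can improve the rate in that guarantee, apart from the factor $\alpha$ inside the logarithm.

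## Introduction

A large testing study usually ends with a single list of discoveries. The investigator wants to know that the fraction of false entries in this particular list is small. The false discovery rate (FDR) describes that fraction only on average, which is why high-probability bounds on the FDP are useful.

`AdaFDR` [1] provides such a bound while learning from covariates. It divides the hypotheses into two random folds, learns a threshold on each, and calibrates it on the other. Suppose that the nulls are independent and that a fold reports nothing unless it makes $c_0N$ discoveries, a rule we call the *floor*. Theorem 1 of [1] then gives $\mathrm{FDP}\le(1+\varepsilon)\alpha$ with $\varepsilon=O(\sqrt{\log(1/\delta)/(\alpha N)})$.

The main application of the method falls outside this theorem. In expression quantitative trait loci (eQTL) studies, nearby variants are correlated, sometimes perfectly. A random split places correlated variants in both folds, so the learner sees part of the noise in the fold on which it is tested. The authors of [1] examined dependent p-values by simulation.

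In this paper, we prove FDP control for the unchanged algorithm under dependence, and we determine what dependence and learning must cost.

**Overview.** Theorem 1 is the improved guarantee, and it contains the theorem of [1] as a special case. Theorem 2 turns it into control at exactly the nominal level, with a power guarantee. Theorem 3 is a lower bound for all procedures. Theorem 4 shows that the leading constant is sharp and that neither the condition on dependence nor the condition on the learner can be dropped.

**Related works.** Estimating false discoveries from the opposite tail underlies knockoffs [2] and AdaPT [3], and learning across folds underlies IHW [4]. These methods control the FDR. Under independence, Katsevich and Ramdas [5] and Meah, Blanchard and Roquain [6] bound the FDP along a nested path of rejection sets. The bounds of [6] already adapt to the number of discoveries, so we claim no novelty for removing the floor under independence alone. FDP-SD [7] controls the FDP at exactly the nominal level, and RESET [8] does so with covariates. Both need conditionally independent null signs. To our knowledge, the power bounds in Theorems 2 and 3 are new even under independence.

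The closest result under dependence is for SABHA, by Li and Barber [9, Theorem 2], who also limit overfitting through the complexity of a class. They bound the FDR in a Gaussian copula model using the condition number of the covariance. For parametric classes their excess is of order $(\log N/N)^{1/4}$, and they need many more than $\sqrt{N\log N}$ discoveries. Our bound concerns a different procedure and holds with high probability. It has rate $N^{-1/2}$, allows singular covariances, and remains informative with far fewer discoveries. Their complexity measure, however, covers some nonparametric classes that ours does not.

X. Zhang [10] shows that mirror thresholds fail under Gaussian equicorrelation, and repairs them using conditional sign odds. Those odds are infinite for duplicated tests, which we allow. Our Gaussian criterion parallels that of Azriel and Schwartzman [11] for empirical distributions. Uniform bounds on false discoveries for labelled i.i.d. data appear in [12]. Our proofs use Janson's Hölder argument [13], the Gaussian Brascamp–Lieb inequality in the form of [14], chaining with brackets [15], and Haussler's packing bound [16].

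## Results

The results of this paper are theoretical. We describe them here and state them formally in Methods.

### Correlated test statistics

The following values of $\kappa$ and $v$ can be used in Theorem 1 (Lemma 3).

| Setting | Value |
|---|---|
| Independent nulls | $\kappa=1$ |
| Independent blocks of at most $b$ nulls, arbitrary within blocks | $\kappa=b$ |
| Dependency graph of maximum degree $\Delta$ | $\kappa=\Delta+1$ |
| Gaussian data with null correlation matrix $\Sigma$ | $\kappa=\lambda_{\max}(\Sigma)$ |
| `AdaFDR` mixture with $K$ bumps and $d$ covariates | $v=O((K+1)d\log(K+2))$ |
| Threshold class of pseudo-dimension $p$ | $v=4p$ |

Fix $\alpha$, $\delta$, $c_0$ and $v$. With the floor, the excess FDP is $O(\sqrt{\kappa/N})$, which is the rate of [1] with $N/\kappa$ in place of $N$. The user need not know $\kappa$ or which tests are correlated. The non-null p-values may depend on the nulls in any way. For two-sided Gaussian tests, `AdaFDR` is asymptotically valid for all configurations of alternatives exactly when $\lambda_{\max}(\Sigma)$ is negligible relative to the number of nulls.

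### Few discoveries

Without the floor and for fixed $\delta$, the relative excess vanishes once $\alpha D\gg\kappa v\log(eN/\alpha D)$. For fixed $\alpha$, $\kappa$ and $v$, it suffices that $D\gg\log N$.

### Exact control and its cost

If a bound on $\kappa$ is known, tightening the constraint gives $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ with no splitting. The resulting procedure competes with any fixed threshold whose population mirror ratio is below $\alpha$ by a relative margin of order $\varepsilon$. A margin of essentially this order is necessary for every procedure.

## Discussion

Under independence, splitting protects against any learner. Under dependence, a random split no longer does so: one duplicate per test can drive the FDP to one. Protection must then come from independent folds or from a restricted threshold class. The mixture model of [1] is restricted enough.

Our analysis has limitations. The lower-order constants are large, so we also give a bound with small explicit constants in Supplementary Section 1. The upper and lower power bounds differ by the $\alpha$ inside a logarithm. The lower bound uses a worst-case class of dimension $v$ rather than the mixture model. Finally, we do not know whether the constant $2\sqrt2$ for unrestricted learners is sharp.

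## Methods

### Definitions and notations

Hypothesis $i\in[N]$ has a p-value $P_i$ and a covariate $\mathbf x_i$, and $\mathscr H_0$ is the set of nulls. Unless stated otherwise, we condition on the covariates, on $\mathscr H_0$ and on the split, which is drawn independently of the p-values. A threshold is a vector $t\in[0,\infty)^N$ with $t_i=t(\mathbf x_i)$. Put
$$\mathrm D(t)=\#\{i:P_i\le t_i\},\quad \mathrm{FD}(t)=\#\{i\in\mathscr H_0:P_i\le t_i\},\quad \widehat{\mathrm{FD}}(t)=\#\{i:P_i\ge1-t_i\}.$$
The last quantity is the mirror estimate, and $\mathrm{FDP}=\mathrm{FD}/(\mathrm D\vee1)$. Clipping $t$ to $t\wedge1$ changes none of these counts. Throughout, $\alpha,\delta\in(0,1)$ and $\ell=\log(1/\delta)$.

For $\kappa\ge1$, random variables $(Y_i)$ are **$\kappa$-decoupled** if
$$\mathbb E\prod_i f_i(Y_i)\le\prod_i\big(\mathbb Ef_i(Y_i)^\kappa\big)^{1/\kappa}\tag{1}$$
for all bounded measurable $f_i\ge0$. This property passes to subfamilies and to coordinatewise functions.

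**Assumption 1.** The null p-values are $\kappa$-decoupled, and each satisfies $\mathbb P(P_i\le u)\le u$ for $u\in[0,1]$.

A **class** $\mathscr T$ is a fixed set of thresholds closed under multiplication by nonnegative scalars. It has **dimension at most $v$**, where $v\ge1$, if for every $u\in(0,1]$ its clipped members can be covered by at most $(e/u)^v$ closed $\ell_1$-balls of radius $uN$.

### Multiple testing via `AdaFDR`

For each fold $j\in\{1,2\}$, `AdaFDR` learns a threshold $t^{(j)}$ from the other fold. In [1] it has the form
$$t(\mathbf x)=e^{\mathbf a^T\mathbf x+b}+\sum_{k=1}^K e^{w_k-(\mathbf x-\boldsymbol\mu_k)^T\mathrm{diag}(\boldsymbol\sigma_k)(\mathbf x-\boldsymbol\mu_k)}.\tag{2}$$
A factor $\gamma$ is *feasible* if $\widehat{\mathrm{FD}}_j(\gamma t^{(j)})\le\alpha\mathrm D_j(\gamma t^{(j)})$, where the subscript restricts the counts to fold $j$. The floor additionally requires $\mathrm D_j\ge c_0N$. As in the proof in [1], the selected factor is understood to be feasible: the algorithm uses a feasible factor with the most discoveries. If there is none, it rejects nothing in that fold.

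### FDP control

**Theorem 1.** *(FDP control) There is an absolute constant $C$ with the following property. Let Assumption 1 hold, and define*
$$\varepsilon(D)=c_*\sqrt{\frac{\kappa\ell}{\alpha D}}+C\sqrt{\frac{\kappa L}{\alpha D}}+C\,\frac{\kappa(\ell+L)}{\alpha D}.\tag{3}$$
*Run `AdaFDR` with or without the floor, and let $D$ be its number of discoveries. In each case below, with probability at least $1-\delta$, either $D=0$ or $\mathrm{FDP}\le(1+\varepsilon(D))\alpha$.*

*(a) The split is arbitrary, and the learned thresholds lie in a class $\mathscr T$ of dimension at most $v$. Here $c_*=2$ and $L=v\log\frac{eN}{\alpha D}$.*

*(b) The learner is arbitrary, and the null p-values of each fold are independent of the p-values of the other fold. Here $c_*=2\sqrt2$ and $L=\log\log(16\min\{D,N/D\})$.*

*In case (a), on the same event, every $t\in\mathscr T$ with $\mathrm D(t)\ge1$ and $\widehat{\mathrm{FD}}(t)\le\alpha\mathrm D(t)$ satisfies*
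$$\mathrm{FD}(t)\le\widehat{\mathrm{FD}}(t)+\varepsilon(\mathrm D(t))\,\alpha\mathrm D(t).\tag{4}$$

The proof in [1] takes the nulls to be i.i.d. uniform given the covariates and the non-null p-values. This is case (b) with $\kappa=1$. The floor gives $L\le\log\log(16/c_0)$, so (3) recovers the rate of [1] in the informative range $1\le\ell\le\alpha N$.

### Exact control and power

Let $\varepsilon(\cdot)$ be as in case (a).

**Algorithm 1** Calibrated thresholding without splitting

1. Call $t\in\mathscr T$ *certified* if $\mathrm D(t)\ge1$ and $\widehat{\mathrm{FD}}(t)\le[1-\varepsilon(\mathrm D(t))]\,\alpha\mathrm D(t)$.
2. Reject using a certified threshold with the most discoveries. If there is none, reject nothing.

**Theorem 2.** *(Exact control and power) Let $\mathscr T$ have dimension at most $v$.*

*(i) Under Assumption 1, Algorithm 1 satisfies $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$. The same holds for any other choice among the certified thresholds.*

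*(ii) Suppose all $N$ p-values are $\kappa$-decoupled; here $\mathscr H_0$ may be random. Fix $t^\circ\in\mathscr T$ with $M=\mathbb E\mathrm D(t^\circ)>0$ and $\mathbb E\widehat{\mathrm{FD}}(t^\circ)\le(1-\eta)\alpha M$. There is an absolute constant $C'$ such that, if*
$$\eta\ge C'\sqrt{\frac{\kappa\,[\ell+v\log(eN/\alpha M)]}{\alpha M}},\tag{5}$$
*then with probability at least $1-\delta$ the algorithm makes at least $\mathrm D(t^\circ)\ge M/2$ discoveries.*

### Lower bounds

**Theorem 3.** *(The margin is necessary) There are absolute constants $c,C_0>0$ with the following property. Let $\alpha\le1/2$ and $\delta\le0.05$. For integers $\kappa,v,n\ge1$ and $G\ge2$, put*
$$M_0=\kappa vn,\qquad N=GM_0,\qquad S=\ell+v\log(N/M_0),\qquad \eta=c\sqrt{\frac{\kappa S}{\alpha M_0}},$$
*and suppose $\alpha M_0\ge C_0\kappa S$. There is a class $\mathscr T$ of dimension at most $v$ for which the following holds. Take any procedure, possibly randomized, with $\mathbb P(\mathrm{FDP}>\alpha)\le\delta$ whenever Assumption 1 holds. Then there are a model with random $\mathscr H_0$ and a threshold $t^\circ\in\mathscr T$ such that:*

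- *all p-values are $\kappa$-decoupled, and Assumption 1 holds given $\mathscr H_0$;*
- *$M=\mathbb E\mathrm D(t^\circ)\in[2M_0/3,M_0]$ and $\mathbb E\widehat{\mathrm{FD}}(t^\circ)=(1-\eta)\alpha M$;*
- *the procedure makes fewer than $M/2$ discoveries with probability at least $1/2$.*

This margin matches (5) up to an absolute factor when $M_0\le\alpha N$. In all cases it matches up to a factor $O(\sqrt{\log(1/\alpha)})$.

**Theorem 4.** *(Sharpness for `AdaFDR`) Fix $\alpha\in(0,1)$.*

*(i) For every integer $\kappa\ge1$, Theorem 1(a) is false with any $c_*<2$, whatever the value of $C$.*

*(ii) Let the nulls be two-sided tests of $n$ z-scores with law $\mathcal N(0,\Sigma_n)$, where $\Sigma_n$ is a correlation matrix. Fix $v\ge1$ and $c_0\in(0,1/4]$, and use a random equal split and the floor. Then $\lambda_{\max}(\Sigma_n)/n\to0$ if and only if $\mathbb P(\mathrm{FDP}>\alpha+\varepsilon_0)\to0$ for all $\varepsilon_0>0$, all sequences of alternatives, and all learners with classes of dimension at most $v$.*

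*(iii) With $\kappa=2$, a random equal split and any floor $c_0<1/8$, an unrestricted learner can have $\mathbb P(\mathrm{FDP}=1)\to1$.*

# Supplemental Materials

## 1 Remark on Theorem 1

The exponential method of [5] gives a companion to (4) with small constants. Fix $\theta\in(0,1)$ and $r\in(0,N]$, and put $\lambda=\log(1+\theta)$ and $\lambda'=-\log(1-\theta)$. Under Assumption 1, with probability at least $1-\delta$, every $t$ in a class of dimension at most $v$ satisfies
$$\lambda\,\mathrm{FD}(t)\le\lambda'\big(\widehat{\mathrm{FD}}(t)+3r\big)+\kappa\big(\ell+2v\log(eN/r)\big).$$
To prove this, use the notation and the $(eN/r)^{2v}$ brackets of Steps 1 and 2 below. For each bracket $(a,b)$, inequality (1) gives
$$\mathbb Ee^{[\lambda V(b)-\lambda'W(a)]/\kappa}\le\prod_i[1+\theta(b_i-a_i)]^{1/\kappa}\le e^{\theta r/\kappa}.$$
Apply Markov's inequality and a union bound, and then use (7) and $\lambda\le\theta\le\lambda'$.

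## 2 Proofs and Auxiliary Lemmas

### 2.1 Proof of Theorem 1

*Proof.* The absolute constant $C$ may change from line to line.

**Step 1: reduce to uniform nulls.** For a null $i$ with distribution function $F_i$, let
$$U_i=F_i(P_i-)+\xi_i[F_i(P_i)-F_i(P_i-)],$$
where the $\xi_i$ are fresh independent uniform variables. Then $U_i$ is uniform and $U_i\le F_i(P_i)\le P_i$. The $U_i$ are $\kappa$-decoupled: apply (1) to $\mathbb E[f_i(U_i)\mid P_i]$ and use Jensen's inequality.

Fix $I\subseteq\mathscr H_0$. From now on, thresholds are clipped and restricted to $I$. Write
$$|t|=\sum_{i\in I}t_i,\qquad V(t)=\#\{i\in I:U_i\le t_i\},\qquad W(t)=\#\{i\in I:U_i\ge1-t_i\}.\tag{6}$$
Both counts have mean $|t|$, which we call the mass of $t$. The number of false discoveries in $I$ is at most $V(t)$, and the mirror count on $I$ is at least $W(t)$.

**Step 2: construct brackets.** An *$r$-bracket* is a pair $a\le b$ in $[0,1]^I$ with $|b|-|a|\le r$. It *captures* $t$ if $a_i\le t_i\le b_i$ for all but at most $r$ indices. In that case
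$$\|t-a\|_1\le 2r,\quad\|t-b\|_1\le2r,\quad V(t)\le V(b)+r,\quad W(t)\ge W(a)-r.\tag{7}$$
A class has *property $\mathsf B(m,h)$* if, for each $u\in(0,1]$, at most $(e/u)^h$ many $um$-brackets suffice to capture all its members of mass at most $m$.

Consider a class of dimension at most $v$, and let $0<r\le N$. Cover the class at radius $r^2/(2N)$, with centres in $[0,1]^N$. This takes at most $(2eN^2/r^2)^v\le(eN/r)^{2v}$ balls. Widen each centre by $r/(2N)$ in both directions in every coordinate, staying in $[0,1]$. The result is an $r$-bracket. A vector in the ball leaves this bracket in at most $r$ coordinates, so it is captured. For $r>N$, the single bracket $(0,1)$ suffices.

Now let $0<y\le N$, $m\ge y$ and $r=um$. Then $\log(eN/r)\le\log(eN/y)\log(e/u)$. Hence
$$\mathsf B(m,h)\text{ holds for all }m\ge y,\text{ with }h=2v\log(eN/y).\tag{8}$$

Next consider a single ray $\{\gamma t:\gamma\ge0\}$. Its clipped members are ordered coordinatewise, and their mass is continuous in $\gamma$. Cutting the ray at multiples of $um$ in mass gives at most $\lceil1/u\rceil\le e/u$ brackets. So a ray has property $\mathsf B(m,1)$ for every $m$.

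**Step 3: bound $V$ for thresholds with a small mirror count.** Fix $x,y>0$ and $h\ge1$, and suppose $\mathsf B(m,h)$ holds for all $m\ge y$. We claim that, with probability at least $1-e^{-x}$, every member with $W(t)\le y$ satisfies
$$V(t)\le W(t)+2\sqrt{\kappa xW(t)}+C\sqrt{\kappa yh}+C\kappa(x+h).\tag{9}$$

Put $s=x+h$, $m=2y+200^2\kappa s$ and $\rho=90\sqrt{\kappa mh}+10\kappa s$. By Lemma 2, with probability at least $1-e^{-x}$, every member with $|t|\le m$ satisfies
$$\max\{V(t)-W(t),\ |t|-W(t)\}\le2\sqrt{\kappa x|t|}+\rho.\tag{10}$$
The right side is at most $92\sqrt{\kappa sm}+10\kappa s<m/2$. So a member of mass exactly $m$ has $W(t)>m/2>y$. A member of larger mass can be rescaled, before clipping, to have mass $m$, and this can only lower $W$. Therefore $W(t)\le y$ implies $|t|\le m$, and (10) applies.

Solving the bound on $|t|-W(t)$ in (10) gives $\sqrt{|t|}\le\sqrt{W(t)}+2\sqrt{\kappa x}+\sqrt\rho$. Substituting this in the bound on $V(t)-W(t)$ yields
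$$V(t)-W(t)\le2\sqrt{\kappa xW(t)}+5\kappa x+2\rho.$$
Since $\rho\le C(\sqrt{\kappa yh}+\kappa s)$, this proves (9).

**Step 4: allow any number of discoveries.** For $0\le k\le k_1=\lfloor\log_2N\rfloor$, put
$$y_k=\alpha N2^{-k},\qquad k^*=\min\{k,k_1-k\},\qquad x_k=\ell+\log[4(k^*+1)(k^*+2)].$$
Each value of $k^*$ occurs at most twice, so $\sum_ke^{-x_k}\le\delta/2$. Apply (9) to every pair $(x_k,y_k)$. For a class of dimension at most $4v$, take $h=8v\log(eN/y_k)$, as (8) allows. For a ray, take $h=1$.

Given $D\in[N]$, choose $k=\lfloor\log_2(N/D)\rfloor$. Then $\alpha D\le y_k<2\alpha D$ and $k^*\le1+\log_2\min\{D,N/D\}$. Use the $L$ of case (a) for the class and the $L$ of case (b) for the ray. In both cases $h\le8L$ and $x_k\le\ell+10L$. Thus, with probability at least $1-\delta/2$,
$$V(t)\le W(t)+2\sqrt{\kappa\ell\,W(t)}+C\sqrt{\kappa\alpha DL}+C\kappa(\ell+L)\tag{11}$$
simultaneously for all $D\in[N]$ and all members $t$ with $W(t)\le\alpha D$.

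**Step 5: apply the bound to `AdaFDR`.** In case (a), take $I=\mathscr H_0$. Let $\mathscr T'$ consist of the vectors that agree on each fold with some member of $\mathscr T$. It contains $\mathscr T$. Its covering numbers are at most $(2e/u)^{2v}\le(e/u)^{4v}$, so it has dimension at most $4v$.

The final threshold of `AdaFDR`, set to zero on a fold that reports nothing, belongs to $\mathscr T'$. Such a fold almost surely contributes nothing to $W$. Feasibility on the remaining folds gives $W\le\alpha D$. Dividing (11) by $D$ proves the FDP bound. Inequality (4) also follows from (11), because $\mathrm{FD}\le V$ and $W\le\widehat{\mathrm{FD}}$.

In case (b), let $I$ be the nulls of fold $j$, and condition on $t^{(j)}$. This does not change the law of $(U_i)_{i\in I}$. Apply (11) to the ray through $t^{(j)}$. With probability at least $1-\delta$ it holds for both folds, with $D$ the total number of discoveries. At the selected thresholds $W_1+W_2\le\alpha D$, so $\sqrt{W_1}+\sqrt{W_2}\le\sqrt{2\alpha D}$. Adding the two inequalities and dividing by $D$ finishes the proof. □

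### 2.2 Proof of Theorem 2

*Proof.* On the event (4), every certified threshold has $\mathrm{FD}(t)\le\alpha\mathrm D(t)$. This proves (i).

For (ii), let $\zeta$ be the square root in (5). Since $\eta\le1$, we have $\zeta\le1/C'$, and we take $C'\ge4$. With $x=\log(2/\delta)$ we have $\kappa x\le\zeta^2\alpha M$. Two applications of Lemma 1 show that, with probability at least $1-\delta$,
$$\mathrm D(t^\circ)\ge(1-2\zeta)M\ge M/2,\qquad \widehat{\mathrm{FD}}(t^\circ)\le(1-\eta+2\zeta)\alpha M.$$
The function $\varepsilon$ is decreasing, and $\varepsilon(M/2)\le C''\zeta$ for an absolute constant $C''$. Take $C'=C''+4$. Then
$$[1-\varepsilon(\mathrm D(t^\circ))]\,\alpha\mathrm D(t^\circ)\ge[1-(C''+2)\zeta]\,\alpha M\ge\widehat{\mathrm{FD}}(t^\circ).$$
So $t^\circ$ is certified, and the algorithm makes at least $\mathrm D(t^\circ)$ discoveries. □

### 2.3 Proof of Theorem 3

*Proof.* We take $c\le0.01$ sufficiently small and $C_0=(30/c)^2$.

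**Step 1: construct the class and the models.** Arrange the hypotheses in $v$ families. Each family has $G$ groups, and each group has $n$ blocks of size $\kappa$. The covariate names the group. Let $\mathscr T$ consist of the thresholds that are constant on groups and nonzero on at most one group per family.

Clipped members have $\ell_1$-norm at most $N/G$, so one ball covers them when $u\ge1/G$. For smaller $u$, round each level down to a multiple of $uG$. The error is at most $uN$, and there are at most $(1+1/u)^v\le(e/u)^v$ results. Hence $\mathscr T$ has dimension at most $v$.

Blocks are independent, and the members of a block share their null status and their p-value. In a group with parameter $q$, a block is null with probability $2q/(1+q)$. Its p-value is uniform on $(0,1)$ if it is null, and uniform on $(0,1/2)$ otherwise. Thus
$$\mathbb P(P>\tfrac12)=\frac q{1+q},\qquad \mathbb P(\text{null}\mid P)=\begin{cases}q,&P\le1/2,\\1,&P>1/2.\end{cases}$$
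The decoupling requirements hold by Lemma 3.

A *good* group has parameter $q_-=(1-\eta)\alpha$, and a *bad* group has parameter $q_+=(1+19\eta)\alpha\le1$. For $\theta\in[G]^v$, let $\mathbb P_\theta$ be the model in which $\theta_s$ is the only good group of family $s$. Under $\mathbb P_0$, all groups are bad. Under $\mathbb P_\theta$, let $t^\circ$ equal $1/2$ on the good groups and zero elsewhere. Then $M=M_0/(1+q_-)$ and $\mathbb E\widehat{\mathrm{FD}}(t^\circ)=q_-M$, as required.

The p-value of a block is uniform within each half of $(0,1)$. The $\chi^2$-divergence of its good law from its bad law is therefore
$$\frac{(q_+-q_-)^2}{q_+(1+q_-)^2}\le400\alpha\eta^2.$$
For the p-values of a whole group, it follows that
$$\mathrm{KL}(\text{good}\,\|\,\text{bad})\le400n\alpha\eta^2=400c^2S/v.\tag{12}$$

Let $R$ be the number of rejections and $R_g$ the number in good groups. Put $\mathscr A=\{R\ge M_0/3\}$. Since $M_0/3\le M/2$, it suffices to find $\theta$ with $\mathbb P_\theta(\mathscr A)\le1/2$.

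**Step 2: show that rejecting from bad groups causes errors.** In any of these models, condition on the p-values and on the procedure's random seed. We claim that
$$\mathbb P(\mathrm{FDP}>\alpha\mid\text{p-values, seed})\ge0.4\quad\text{on }\mathscr A\cap\{R_g\le0.9R\}.\tag{13}$$
Conditionally, $\mathrm{FD}$ is a sum over blocks of independent variables in $[0,\kappa]$. Its mean is at least $(0.9q_-+0.1q_+)R=(1+\eta)\alpha R$. This exceeds $\alpha R$ by at least
$$\eta\alpha M_0/3=(c/3)\sqrt{\kappa S\alpha M_0}\ge10\kappa.$$
Let $\sigma^2$ be the conditional variance. If $\sigma\le10\kappa$, Cantelli's inequality gives $\mathrm{FD}>\alpha R$ with probability at least $1/2$. If $\sigma>10\kappa$, use the Berry–Esseen inequality for independent summands, whose constant is below one [18]. The error of the normal approximation is at most $\kappa/\sigma<0.1$, so $\mathrm{FD}$ exceeds its mean with probability at least $0.4$. This proves (13).

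**Step 3: treat the case $\ell\ge v\log G$.** Under $\mathbb P_0$ we have $R_g=0$. Validity of the procedure and (13) give $\mathbb P_0(\mathscr A)\le2.5\delta\le\min\{1/8,\sqrt\delta\}$. By (12), the KL divergence of the p-values under $\mathbb P_\theta$ from those under $\mathbb P_0$ is at most $800c^2\ell$. The data processing inequality then gives
$$\mathbb P_\theta(\mathscr A)\le\frac{\log2+800c^2\ell}{\log(1/\mathbb P_0(\mathscr A))}\le\frac13+1600c^2\le\frac12.$$

**Step 4: treat the case $\ell<v\log G$.** Draw $\theta$ uniformly, and let $w_s$ be the posterior law of $\theta_s$ given the p-values. The quantity $\mathbb E\,\mathrm{KL}(w_s\|\mathrm{Unif}[G])$ is the mutual information between $\theta_s$ and the p-values of family $s$. It is at most the average divergence from the all-bad law of that family, which is at most $800c^2\log G$ by (12).

Call family $s$ *revealed* if $\max_gw_s(g)>0.55$. In that case
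$$\mathrm{KL}(w_s\|\mathrm{Unif}[G])\ge\mathrm{KL}\big(\mathrm{Bern}(0.55)\,\|\,\mathrm{Bern}(1/G)\big)\ge c_1\log G$$
for an absolute $c_1>0$. Indeed, the middle term divided by $\log G$ is positive for all $G\ge2$ and tends to $0.55$.

Let $\mathscr E$ be the event that at most $v/60$ families are revealed. Markov's inequality gives $\mathbb P(\mathscr E^c)\le48000c^2/c_1$, which is at most $1/8$ for small $c$.

A good group contains $\kappa n$ hypotheses. So on $\mathscr A\cap\mathscr E$, the posterior mean of $R_g$ is at most $0.55R+\kappa nv/60\le0.6R$. By Markov's inequality, $R_g\le0.9R$ has posterior probability at least $1/3$. Combining this with (13) gives $\delta\ge(0.4/3)\,\mathbb P(\mathscr A\cap\mathscr E)$. Hence $\mathbb P(\mathscr A)\le7.5\delta+1/8\le1/2$, and some $\theta$ has $\mathbb P_\theta(\mathscr A)\le1/2$. □

### 2.4 Proof of Theorem 4

*Proof.* The counterexamples for (i) and (ii) use the constant threshold $t^{(j)}=1$, whose ray has dimension at most one. All their non-null p-values are zero. Consequently, if $\gamma=1/2$ is feasible in both folds, the FDP of `AdaFDR` is at least the FDP at $\gamma=1/2$.

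(i) Fix $z>0$, and put $y_\pm=\kappa(n\pm z\sqrt n)/2$. Give each fold $n$ independent blocks of $\kappa$ identical uniform nulls, together with $n_1=\lceil y_-/\alpha-y_+\rceil$ alternatives. Use no floor.

As $n\to\infty$, the probability that both folds have at least $y_+$ nulls below $1/2$ tends to $(1-\Phi(z))^2$. On that event $\gamma=1/2$ is feasible, $\alpha D\ge2y_-$, and
$$\mathrm{FDP}\ge\frac{y_+}{y_++n_1}=\alpha\Big(1+\frac{2z+o(1)}{\sqrt n}\Big).$$
On the same event, (3) gives $\sqrt n\,\varepsilon(D)\le c_*\sqrt\ell+C_\alpha+o(1)$, where $C_\alpha$ does not depend on $z$. Choose $\delta=(1-\Phi(z))^2/2$, so that $\ell\sim z^2$ as $z\to\infty$. If $c_*<2$, taking first $z$ and then $n$ large makes the bound fail with probability greater than $\delta$.

(ii) If $\lambda_{\max}(\Sigma_n)/n\to0$, apply Theorem 1(a) and Lemma 3. Either $D=0$ or $D\ge c_0N\ge c_0n$, so $\varepsilon(D)\to0$ for each fixed $\delta$.

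Conversely, suppose $\lambda_{\max}(\Sigma_n)\ge\beta n$ along a subsequence, with $\beta>0$. Let $V=\sum_ig(Z_i)$ count the null p-values below $1/2$. The indicator $g$ is a nonconstant increasing function of $z^2$. Its odd normalized Hermite coefficients therefore vanish, and its second coefficient $g_2$ is positive. Mehler's formula gives
$$\mathrm{Var}\,V=\sum_{i,j}\sum_{k\ge1}g_{2k}^2(\Sigma_n)_{ij}^{2k}\ge g_2^2\sum_{i,j}(\Sigma_n)_{ij}^2\ge g_2^2\beta^2n^2.$$
Put $X=V/n-1/2$ and $b=g_2^2\beta^2/2$. Since $\mathbb EX=0$ and $|X|\le1/2$,
$$2b\le\mathbb EX^2\le\tfrac12\mathbb E|X|=\mathbb EX_+\le b+\tfrac12\mathbb P(X\ge b).$$
Thus $\mathbb P(X\ge b)\ge2b$.

Add $\lceil(1-\alpha)n/(2\alpha)\rceil$ alternatives. On $\{X\ge b\}$, at $\gamma=1/2$, we have
$$\widehat{\mathrm{FD}}\le(1/2-b)n,\qquad\alpha\mathrm D\ge n/2,\qquad\mathrm D/N\ge\frac1{1+\alpha}-o(1).$$
The random split halves each count up to $o_{\mathbb P}(n)$. So, outside an event of vanishing probability, $\gamma=1/2$ is feasible and meets the floor in both folds. With probability at least $2b-o(1)$, we obtain
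$$\mathrm{FDP}\ge\alpha\,\frac{1+2b}{1+2\alpha b}-o(1).$$
The limit on the right exceeds $\alpha$.

(iii) Let all hypotheses be null and form $N/2$ independent pairs. Each pair shares a uniform p-value and has its own covariate value. The learner sets $t_i=1/2$ if the twin of $i$ is in the training fold with p-value below $1/2$, and $t_i=0$ otherwise. At $\gamma=1$, each testing fold has mirror count zero and $(1+o_{\mathbb P}(1))N/8$ discoveries. So `AdaFDR` makes discoveries with probability tending to one, and all of them are false. □

### 2.5 Lemma 1 with proof

**Lemma 1.** *(Bernstein's inequality under decoupling) Let $(Y_i)$ be $\kappa$-decoupled, with $|Y_i|\le1$ and $\sum_i\mathbb EY_i^2\le\sigma^2$. For $x>0$, with probability at least $1-e^{-x}$,*
$$\sum_i(Y_i-\mathbb EY_i)\le\sqrt{2\kappa\sigma^2x}+\kappa x/3.$$

*Proof.* Call the centred sum $Z$. By (1) and Bennett's bound for a single variable, for $0<\lambda<3$,
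$$\log\mathbb Ee^{\lambda Z/\kappa}\le\frac1\kappa\sum_i\log\mathbb Ee^{\lambda(Y_i-\mathbb EY_i)}\le\frac{\sigma^2}\kappa(e^\lambda-1-\lambda)\le\frac{\sigma^2}\kappa\cdot\frac{\lambda^2}{2(1-\lambda/3)}.$$
The sub-gamma tail bound [17, Section 2.4] gives $\mathbb P\big(Z/\kappa>\sqrt{2\sigma^2x/\kappa}+x/3\big)\le e^{-x}$. □

### 2.6 Lemma 2 with proof

**Lemma 2.** *(Uniform mirror inequality) Let $(U_i)_{i\in I}$ be uniform and $\kappa$-decoupled, and let a class have property $\mathsf B(m,h)$ with $h\ge1$. For $x>0$, with probability at least $1-e^{-x}$, every member with $|t|\le m$ satisfies*
$$\max\{V(t)-W(t),\ |t|-W(t)\}\le2\sqrt{\kappa x|t|}+90\sqrt{\kappa mh}+10\kappa(x+h).$$

*Proof.* We start the chain at a resolution that depends on $x$, which preserves the constant 2. Put
$$s=x+h,\qquad B=\sqrt{\kappa mh},\qquad r_j=4^{-j}mh/s,\qquad H_j=h\log(e4^js/h).$$
Note that $\kappa r_js=4^{-j}B^2$. For each $j\ge0$, fix at most $e^{H_j}$ many $r_j$-brackets capturing all members of mass at most $m$. Since $\log(1+z)\le\min\{z,\sqrt z\}$,
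$$H_0\le\min\{s,\ h+\sqrt{hx}\},\qquad H_j\le(1+2j)s.$$
Write $Z_+(t)=V(t)-|t|$ and $Z_-(t)=|t|-W(t)$. We must bound $Z_++Z_-$ and $Z_-$.

*Roots.* Let $x'=x+H_0+2$. Then $x'\le4s$ and $x'\le(\sqrt x+2\sqrt h)^2$. Apply Lemma 1 with $\sigma^2=2|b|$ to each upper end $b$ at level zero. Outside an event of probability $2e^{-x-2}$, all such $b$ satisfy
$$\max\{Z_+(b)+Z_-(b),\ Z_-(b)\}\le2\sqrt{\kappa|b|x'}+\kappa x'/3.\tag{14}$$

*Links.* A link at level $j\ge1$ is a difference $Z_+(b)-Z_+(b')$ between upper ends, or $Z_-(a)-Z_-(a')$ between lower ends. The two ends come from levels $j$ and $j-1$ and must be within $\ell_1$-distance $10r_j$. A link at level zero is $Z_-(a)-Z_-(b)$ for a level-zero bracket $(a,b)$.

There are at most $2e^{2H_j}$ links at level $j$. Apply Lemma 1 to each, with $\sigma^2=10r_j$ and deviation parameter $x+2H_j+j+3\le6(1+j)s$. Outside an event of probability $2e^{-x-j-3}$, every link at level $j$ is at most
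$$\sqrt{120(1+j)}\,2^{-j}B+2(1+j)\kappa s.\tag{15}$$
The total failure probability is at most $e^{-x}\big(2e^{-2}+2\sum_{j\ge0}e^{-j-3}\big)<e^{-x}$.

*Summing the chain.* Let $J$ be the least $j\ge0$ with $r_j\le\kappa s$. For $1\le j\le J$ we have $\kappa s<4r_j$, and hence $\kappa s\le2^{1-j}B$. Since $\sum_{j\ge1}(1+j)2^{-j}=3$, Jensen's inequality shows that the bounds (15) for $1\le j\le J$ sum to at most $(\sqrt{360}+12)B\le31B$. At level zero, (15) is at most $11B+2\kappa s$.

Given $t$, choose a bracket $(a^j,b^j)$ capturing it at each level. By (7), consecutive ends are within distance $2r_j+2r_{j-1}=10r_j$, so they form links. Also by (7),
$$Z_+(t)\le Z_+(b^J)+3r_J,\qquad Z_-(t)\le Z_-(a^J)+3r_J.$$
Telescoping gives
$$Z_+(t)\le Z_+(b^0)+31B+3\kappa s,\qquad Z_-(t)\le Z_-(b^0)+42B+5\kappa s.$$
Finally, $|b^0|\le|t|+2r_0$. So the right side of (14) at $b^0$ is at most
$$2\sqrt{\kappa|t|}\,(\sqrt x+2\sqrt h)+2\sqrt{8\kappa r_0s}+\tfrac43\kappa s\le2\sqrt{\kappa x|t|}+10B+\tfrac43\kappa s.$$
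Adding these bounds proves the lemma. □

### 2.7 Lemma 3 with proof

**Lemma 3.** *(Examples)*

*(i) Variables that can be partitioned into $\kappa$ sets, each mutually independent, are $\kappa$-decoupled. This covers independent blocks of size at most $\kappa$ and dependency graphs of degree at most $\kappa-1$.*

*(ii) Let a data matrix have independent Gaussian rows with arbitrary means and a common covariance, whose correlation matrix is $\Sigma$. If each $P_i$ is a function of column $i$, then $(P_i)$ is $\lambda_{\max}(\Sigma)$-decoupled. This includes one-sided and two-sided z-tests and t-tests.*

*(iii) A class of pseudo-dimension at most $p$, where $p\ge1$, has dimension at most $4p$. The family (2), with zero added, has dimension at most $4(2d+1)(K+1)\log(e(K+1))$, for any covariates and with no bounds on the parameters.*

*Proof.* (i) Apply Hölder's inequality across the $\kappa$ sets, and then independence within each set, as in [13]. In a dependency graph, disjoint vertex sets with no edge between them are independent. Greedy colouring therefore gives the required partition.

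(ii) Theorem 1(i) of [14] states, in particular, that (1) holds for centred jointly Gaussian vectors whose covariance $T$ satisfies $T\preceq\kappa\,\mathrm{diag}(T_{11},T_{22},\dots)$. After centring and scaling, the columns have covariance $\Sigma\otimes\mathrm{Id}\preceq\lambda_{\max}(\Sigma)\,\mathrm{Id}$, and the diagonal blocks are identities.

(iii) Haussler [16] shows that $[0,1]$-valued functions of pseudo-dimension at most $p$ have $L_1$ packing number at most $e(p+1)(2e/u)^p$ at scale $u$, under any probability measure. This is at most $(e/u)^{4p}$. Composition with a nondecreasing map, such as clipping, does not increase pseudo-dimension. This gives the first claim.

Each term of (2) is the exponential of a function in the span of $1$, the $d$ coordinates and their squares. Each clipped term therefore ranges over a set of pseudo-dimension at most $2d+1$. The clipped sum is a 1-Lipschitz function of each clipped term. Covering each term at radius $uN/(K+1)$ gives at most
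$$\big(e(K+1)/u\big)^{4(2d+1)(K+1)}$$
balls of radius $uN$. These closed balls also cover zero, which is a limit of the family. The claim follows from $\log(e(K+1)/u)\le\log(e(K+1))\log(e/u)$. □

A union of $Q$ classes of dimension at most $v$ has dimension at most $v+\log Q$. So the data-driven reordering in [1] of a categorical covariate with $k$ levels adds at most $\log k!$ to the dimension.
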